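\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Ima}{\operatorname{Im}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{Optimal rates of convergence to stationary points in the Weisbuch-Kirman-Herreiner model with homogeneous buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model of Weisbuch, Kirman and Herreiner describes how buyers in a fish market form preferences among $N$ sellers. For homogeneous buyers, Ellouze and Fernandez proved that almost every trajectory tends to a stationary point. In the same setting, we determine the worst-case speed of convergence and the maximal number of limits. For all positive parameters, there are at most $2^N-1$ stationary points, and every trajectory approaches one of them at rate $O(t^{-1/(2\lceil N/2\rceil)})$. Almost every trajectory approaches one of at most $N+1$ points, at rate $O(t^{-1/2})$ if $N\in\{2,6,7,8\}$, $O(t^{-1/4})$ if $N\in\{3,4,5\}$ and $O(t^{-1})$ if $N\geq 9$. The constants depend on the parameters and on the trajectory. The exponents and the bound $2^N-1$ are optimal for every $N\geq 2$, and the bound $N+1$ is optimal for every $N\geq 3$.
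\end{abstract}

\section{Introduction and definitions}
Weisbuch, Kirman and Herreiner \cite{WKH00} explained the loyalty of buyers in the Marseille fish market by a reinforcement mechanism. A buyer visits more often the sellers he prefers, and each visit increases the corresponding preference, which otherwise fades. Ellouze and Fernandez \cite{EF25} analysed the resulting differential equation for homogeneous buyers and any number $N$ of sellers. Their main theorem, which rests on Hirsch's theory of cooperative systems \cite{H85}, says that almost every trajectory converges to a stationary point. It gives neither a speed of convergence nor a bound on the number of limits.

We answer both questions, first for all trajectories and then for almost all of them. The two optimal rates behave differently as the market grows. For all trajectories, the exponent of the worst-case power law is about $1/N$. For almost all trajectories, it is never below $1/4$, it is not monotone in $N$, and it equals $1$ from nine sellers on. The proofs express the stationary points through the two real branches of the Lambert function, and then bound the number and the multiplicity of the roots of the scalar equations so obtained.

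Section \ref{S-RESULTS} contains the statements and a comparison with earlier work. The upper bounds are proved in Section \ref{S-ANALYSIS}, and markets that attain them are constructed in Section \ref{S-EXAMPLES}. Section \ref{S-CONC} lists some open questions.

\paragraph{Definition of the model.}
Let $N\geq 2$ and $[N]=\{1,\dots,N\}$. The vector of preferences $\J=(J_1,\dots,J_N)\in\R^N$ obeys
\begin{equation}
\dot J_i=F_i(\J):=-\gamma J_i+a_i\frac{e^{J_i}}{Z(\J)},\quad i\in[N],\qquad\text{where}\quad Z(\J)=\sum_{j=1}^Ne^{J_j}.
\label{DYN}
\end{equation}
Here $\gamma>0$ is the friction coefficient and $a_i>0$ is the attractiveness of seller $i$. We write $\mathbf a=(a_1,\dots,a_N)$. The field $F$ is globally Lipschitz and satisfies $0<F_i+\gamma J_i<a_i$. Hence it generates a flow of diffeomorphisms, and all forward trajectories are bounded.

\paragraph{Considerations about the parameters and the potential.}
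We label the sellers so that $a_1\leq\dots\leq a_N$. A linear change of time replaces $(\gamma,\mathbf a)$ by $(1,\mathbf a/\gamma)$ without affecting any exponent, so the proofs will assume $\gamma=1$. We equip $\R^N$ with the scalar product $\langle\mathbf v,\mathbf w\rangle=\sum_i v_iw_i/a_i$ and its norm $|\cdot|$. For this scalar product,
\begin{equation}
F=-\nabla V,\qquad\text{where}\quad V(\J)=\frac\gamma2|\J|^2-\log Z(\J).
\label{GRAD}
\end{equation}
For the standard scalar product, $F$ is a gradient only if the $a_i$ are all equal \cite{EF25}.

\section{Rates of convergence to stationary points}\label{S-RESULTS}
The rates are governed by the two integers
\[
D_N=2\left\lceil\frac N2\right\rceil\qquad\text{and}\qquad
d_N=\begin{cases}2&\text{if }N=2,\\ 4&\text{if }N\in\{3,4,5\},\\ 2&\text{if }N\in\{6,7,8\},\\ 1&\text{if }N\geq9.\end{cases}
\]
In estimates for $t\to+\infty$, the constants may depend on the parameters and on the trajectory.

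\begin{Thm}
Let $N\geq2$, $\gamma>0$ and $\mathbf a\in(0,+\infty)^N$ be arbitrary.

\noindent
(i) Equation \eqref{DYN} has at most $2^N-1$ stationary points. Every trajectory converges to one of them, say $\J^*$, and
\[
|\J(t)-\J^*|=O\big(t^{-1/D_N}\big).
\]
(ii) At most $N+1$ stationary points have a Jacobian matrix without positive eigenvalue. For Lebesgue almost every initial condition, the limit $\J^*$ is one of these points, and
\[
|\J(t)-\J^*|=O\big(t^{-1/d_N}\big).
\]
\label{MAIN}
\end{Thm}

These bounds cannot be improved, except that $N+1$ can be replaced by $2$ when $N=2$ \cite{EF25}.

\begin{Thm}
Let $N\geq2$.

\noindent
(i) For some parameters, there is a trajectory such that $|\J(t)-\J^*|\sim Ct^{-1/D_N}$ with $C>0$.

\noindent
(ii) For some parameters, there is a non-empty open set of initial conditions for which $|\J(t)-\J^*|\sim Ct^{-1/d_N}$ with $C>0$.

\noindent
(iii) For every $\mathbf a$, there are exactly $2^N-1$ stationary points when $\gamma$ is small enough. If $N\geq3$, there are parameters for which $N+1$ stationary points are linearly stable.
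\label{SHARP}
\end{Thm}

Power laws occur only at exceptional values of the friction.

\begin{Pro}
For every $\mathbf a$ and all but finitely many $\gamma>0$, all stationary points are hyperbolic and every trajectory converges exponentially fast.
\label{GENERIC}
\end{Pro}

Theorem \ref{MAIN} strengthens Theorem 2.1 of \cite{EF25}. In that paper, convergence of all trajectories is obtained when $N\leq3$, when the $a_i$ are equal, or when $\gamma>a_N/2$. The potential \eqref{GRAD} is known in other contexts, from which more can be deduced. We describe these for $\gamma=1$.
\begin{itemize}
\item In the variables $J_i/a_i$, restricted to the unit simplex, \eqref{DYN} is the logit dynamics of a pure coordination game. Lyapunov functions for such dynamics are classical \cite{HS02}.
\item In the variables $J_i/\sqrt{a_i}$, $V$ is the energy of a modern Hopfield network with orthogonal patterns \cite{R21}. As $V$ is analytic, \L ojasiewicz's theorem \cite{Lo84} already gives convergence of every trajectory, with an unspecified exponent. Villatoro \cite[Theorem 3.4 and Remark 3.5]{V26} applies this argument to discretisations of the Hopfield flow, and does not compute the exponents at degenerate points.
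\item In the same variables, $e^{-V}$ is proportional to a mixture of $N$ Gaussians with a common covariance. Such a mixture has finitely many critical points; see \cite{O26}, which extends an argument of Wang. General bounds of size $2^{O(N^2)}$ are given in \cite{N26}. Three components produce at most four modes \cite{OK26}, which bounds the number of stable points when $N=3$.
\item When the $a_i$ are equal, the stationary points are those of the Curie-Weiss-Potts model, or of a mixture centred at the vertices of a regular simplex. They are classified in \cite{EFR13,L21}, where the regime with $N+1$ stable points appears. Degenerate points of the three-state Potts model in a field are studied in \cite{KM20}.
\end{itemize}
Thus we claim no novelty for the bare convergence of all trajectories, or for the example with $N+1$ stable points. To our knowledge, the new results are the exact values $D_N$ and $d_N$, and the upper bounds $2^N-1$ and $N+1$ for arbitrary $N$ and $\mathbf a$.

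\section{Analysis of the dynamics}\label{S-ANALYSIS}
From now on $\gamma=1$, unless stated otherwise.

\subsection{A scalar equation and the number of stationary points}
We need two solutions of the equation $Xe^{-X}=z$. For $z\neq0$ with $\Ima z\leq0$, let
\[
X_-(z)=-W_0(-z)\qquad\text{and}\qquad X_+(z)=-W_{-1}(-z),
\]
where $W_0$ and $W_{-1}$ are the usual branches of the Lambert function. We use the following standard properties \cite{CGHJK96}.
\begin{itemize}
\item[(W1)] The functions $X_\pm$ are continuous on their domain and holomorphic in its interior. On $(0,1/e]$ they are the two real solutions, with $0<X_-\leq1\leq X_+$. On $[1/e,+\infty)$ they are complex conjugates of each other. On $(-\infty,0)$ we have $X_-<0$ and $\pi<\Ima X_+<2\pi$.
\item[(W2)] Uniformly in $\arg z$, we have $X_-\to0$ and $X_+\sim-\log|z|$ as $z\to0$, and $X_\pm\sim-\log|z|$ as $z\to\infty$.
\item[(W3)] For $|z|<1/e$, we have $X_-(z)=\sum_{j\geq1}j^{j-1}z^j/j!$. For small $s\geq0$, we have $X_\pm(e^{-1-s})=\chi(\pm\sqrt{2s})$, where $\chi(\eta)=1+\eta+\eta^2/3+\cdots$ is analytic near $0$.
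\end{itemize}
On $(0,1/e)$, both functions are analytic and satisfy $X'=e^X/(1-X)$.

\begin{Lem}
The sum $S=X_++X_-$ extends holomorphically to $\Omega=\C\setminus(-\infty,0]$. We have $S'(1/e)=-4e/3$, and $(-1)^kS^{(k)}(z)>0$ for all $z>0$ and $k\geq1$.
\label{SUM}
\end{Lem}
\begin{proof}
By (W1), $S$ is real on $(0,+\infty)$, so the Schwarz reflection principle provides the extension. By (W3), $S(e^{-1-s})=2+\frac43s+O(s^2)$, which gives $S'(1/e)$. Now apply Cauchy's formula for $S^{(k)}$ in $\Omega_\epsilon=\Omega\cap\{\epsilon<|z|<1/\epsilon\}$. By (W2), the contributions of the two circles vanish as $\epsilon\to0$. The two sides of the cut leave
\[
S^{(k)}(z)=\frac{(-1)^kk!}{\pi}\int_0^{+\infty}\frac{\Ima X_+(-x)}{(x+z)^{k+1}}\,dx,
\]
and the integrand is positive.
\end{proof}

Let $\bar u=1/(ea_N)$. For $U\subset[N]$, define
\[
h_U(u)=\sum_{i\in U}\frac{X_+(a_iu)}{a_i}+\sum_{i\notin U}\frac{X_-(a_iu)}{a_i}.
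\]
A point $\J$ is stationary if and only if, for some $u>0$, we have $J_ie^{-J_i}=a_iu$ for all $i$ and $\sum_iJ_i/a_i=1$. In that case $u=1/Z(\J)$. The stationary points are therefore given by
\begin{equation}
J_i=\begin{cases}X_+(a_iu)&\text{if }i\in U,\\ X_-(a_iu)&\text{if }i\notin U,\end{cases}
\qquad\text{where }U\subset[N],\ u\in(0,\bar u]\text{ and }h_U(u)=1.
\label{STAT}
\end{equation}
The number of roots of a single equation $h_U=1$ depends on the parameters. We count the roots of all these equations together, in the complex domain.

\begin{Lem}
There are at most $2^N-1$ stationary points, and every trajectory converges to one of them.
\label{COUNT}
\end{Lem}
\begin{proof}
Let $P(u)=\prod_{U\subset[N]}(h_U(u)-1)$. For $u>0$, complex conjugation exchanges $X_+(a_iu)$ and $X_-(a_iu)$ if $a_iu>1/e$, and fixes them otherwise. It thus permutes the factors of $P$. Hence $P$ is real on $(0,+\infty)$, and extends by reflection to a holomorphic function on $\Omega$ which is continuous up to each side of the cut.

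The lower half of the oriented boundary of $\Omega_\epsilon$ consists of a small half-circle from $\epsilon$ to $-\epsilon$, the segment from $-\epsilon$ to $-1/\epsilon$, and a large half-circle from $-1/\epsilon$ to $1/\epsilon$. We follow each factor along this path for small $\epsilon$, using (W1) and (W2).
\begin{itemize}
\item If $U\neq\emptyset$, then $h_U-1$ starts at a positive value and has positive real part on the small half-circle. It has positive imaginary part on the segment. On the large half-circle it is equivalent to the negative number $(\log\epsilon)\sum_i1/a_i$. Its argument increases by $\pi+o(1)$.
\item The factor $h_\emptyset-1$ is close to $-1$ on the small half-circle, negative on the segment, and has the same equivalent on the large half-circle. Its argument changes by $o(1)$.
\end{itemize}
No factor vanishes on the path. By symmetry, the upper half of the boundary contributes the same variation to $\arg P$. By the argument principle, $P$ has exactly $2^N-1$ zeros in $\Omega$, counted with multiplicity.

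Suppose that $k$ stationary points share the value $u_*$ of $u$. If $u_*<\bar u$, all factors are analytic at $u_*$ and $k$ of them vanish. If $u_*=\bar u$, each of these points is represented in \eqref{STAT} by at least two sets $U$, because $X_+(1/e)=X_-(1/e)$. Then at least $2k$ factors vanish, and by (W3) each of them is $O((\bar u-u)^{1/2})$ as $u\uparrow\bar u$. In both cases $P$ has a zero of order at least $k$ at $u_*$. The bound follows.

By \eqref{GRAD} and LaSalle's principle, the $\omega$-limit set of a trajectory is a non-empty connected set of stationary points. It is therefore a single point.
\end{proof}

\subsection{Proof of statement {\em (i)} of Theorem \ref{MAIN}}
It remains to estimate the rate. Fix a stationary point $\J^*$ and let
\[
u_*=1/Z(\J^*),\qquad I=\{i\ :\ J_i^*=1\},\qquad \ell=\#I.
\]
If $u_*<\bar u$ then $I$ is empty. Otherwise $I=\{i:a_i=a_N\}$.

When $\ell$ is even (possibly zero), let $U$ consist of the indices with $J_i^*>1$ together with half of the elements of $I$, and write $h=h_U$. The indices in $I$ contribute $\frac{\ell}{2a_N}S(a_Nu)$ to $h$. So $h$ does not depend on the chosen half, it is analytic near $u_*$, and $h(u_*)=1$. The key step is to bound the multiplicity of this root.

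\begin{Lem}
Assume that $\ell$ is even and $U\neq\emptyset$, and let $M=\lceil(N-\ell)/2\rceil$. Then $(-1)^kh^{(k)}(u_*)>0$ for some $k\in[M+1]$.
\label{DESCARTES}
\end{Lem}
\begin{proof}
Let $\epsilon_i=-1$ for $i\in U$ and $\epsilon_i=1$ otherwise. Substituting $X_+=S-X_-$ gives
\[
h(u)=\sum_{i\in U}\frac{S(a_iu)}{a_i}+G(u),\qquad\text{where}\quad G(u)=\sum_{i\notin I}\epsilon_i\frac{X_-(a_iu)}{a_i},
\]
since the terms $\epsilon_iX_-$ with $i\in I$ cancel. We have $a_iu_*<1/e$ for $i\notin I$. By (W3), the expansion
\[
G'(u)=\sum_{j\geq0}\frac{(j+1)^j}{j!}\,p(j)\,u^j,\qquad\text{where}\quad p(y)=\sum_{i\notin I}\epsilon_ia_i^y,
\]
has radius of convergence larger than $u_*$.

Suppose that the conclusion fails. By Lemma \ref{SUM}, we then have $(-1)^kG^{(k)}(u_*)<0$ for all $k\in[M+1]$. In particular $p\not\equiv0$. If $Q$ is a sufficiently long partial sum of the series, the numbers $Q(u_*),Q'(u_*),\dots,Q^{(M)}(u_*)$ strictly alternate in sign. By the Budan-Fourier theorem, the number of sign changes in the sequence $Q(u),Q'(u),Q''(u),\dots$ is a non-increasing function of $u$. Taking $u=0$, we see that the sequence $(p(j))_{j\geq0}$ has at least $M$ sign changes. Hence $p$ has at least $M$ distinct zeros in $(0,+\infty)$.

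For $y>0$ we can write
\[
p(y)=y\int_0^{+\infty}\Gamma(x)x^{y-1}dx,\qquad\text{where}\quad\Gamma(x)=\sum_{i\notin I\,:\,a_i>x}\epsilon_i.
\]
By Laguerre's rule of signs \cite[Part V]{PS76}, the number of positive zeros of this integral is at most the number of sign changes of $\Gamma\not\equiv0$. (If $\Gamma$ changes sign at $x_0$, multiply the integral by $x_0^{-y}$ and differentiate. This removes one sign change, and Rolle's theorem completes an induction.)

The function $\Gamma$ is thus integer-valued, not identically zero, vanishes for large $x$, and changes sign at least $M$ times. Its total variation on $(0,+\infty)$ is at least $2M+1$. By its definition, however, this variation is at most $N-\ell\leq2M$, a contradiction.
\end{proof}

If $U=\emptyset$, then $h'(u_*)>0$. So for every even $\ell$ there is a least $n\geq1$ with $h^{(n)}(u_*)\neq0$, and
\begin{equation}
n\leq\left\lceil\frac{N-\ell}2\right\rceil+1.
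\label{NBOUND}
\end{equation}
We write
\[
H(s):=h(u_*e^{-s})-1=\kappa s^n+O(s^{n+1}),\qquad\text{where}\quad\kappa=\frac{(-u_*)^nh^{(n)}(u_*)}{n!}\neq0,
\]
and we define the {\em order} of $\J^*$ by
\[
\mu=\begin{cases}n&\text{if }\ell=0,\\ 1&\text{if }\ell=1,\\ 2n+1&\text{if $\ell\geq2$ is even},\\ 2&\text{if $\ell\geq3$ is odd}.\end{cases}
\]
By \eqref{NBOUND}, we have $\mu-1\leq D_N$ in every case.

The Jacobian matrix $L=F'(\J^*)$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and is given by
\begin{equation}
(L\mathbf v)_i=(J_i^*-1)v_i-J_i^*\langle\J^*,\mathbf v\rangle.
\label{JAC}
\end{equation}

\begin{Claim}
If $\ell\geq1$, then $\ker L$ consists of the vectors supported in $I$ whose coordinates sum to zero. If $\ell=0$, then
\[
\det(-L)=u_*h'(u_*)\prod_{i=1}^N(1-J_i^*).
\]
When this determinant vanishes, $\ker L$ is spanned by the vector $\mathbf w$ with coordinates $w_i=J_i^*/(J_i^*-1)$, and $\langle\J^*,\mathbf w\rangle=1$.
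\label{KERNEL}
\end{Claim}
\begin{proof}
If $\ell\geq1$, the equations $(L\mathbf v)_i=0$ with $i\in I$ say that $\langle\J^*,\mathbf v\rangle=0$. The remaining ones then say that $v_i=0$ for $i\notin I$. If $\ell=0$, the determinant formula for rank-one perturbations and the identity $\sum_iJ_i^*/a_i=1$ give
\[
\frac{\det(-L)}{\prod_i(1-J_i^*)}=1+\sum_i\frac{(J_i^*)^2}{a_i(1-J_i^*)}=\sum_i\frac{J_i^*}{a_i(1-J_i^*)}=u_*h'(u_*).
\]
Moreover, $L\mathbf v=0$ is equivalent to $\mathbf v=\langle\J^*,\mathbf v\rangle\mathbf w$, which gives the last assertion.
\end{proof}

Next we extend the description \eqref{STAT} to arbitrary points $\J$ near $\J^*$. Write $F=F(\J)$, $\tau=\log(Z(\J)/Z(\J^*))$ and $q_i=J_i+F_i$. Then $q_i=a_iu_*e^{J_i-\tau}$, and we have the exact identities
\begin{equation}
\sum_{i=1}^N\frac{q_i}{a_i}=1
\label{CONSTRAINT}
\end{equation}
and $q_ie^{-q_i}=a_iu_*e^{-\tau-F_i}$. Inverting the latter gives
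\begin{equation}
q_i=Y_i(\tau+F_i)\quad\text{for }i\notin I,\qquad\qquad q_i=\chi(\eta_i)\ \text{ with }\ \frac{\eta_i^2}2=\tau+F_i\quad\text{for }i\in I.
\label{LOCAL}
\end{equation}
Here $\eta_i=\chi^{-1}(q_i)$, and $Y_i(s)=X_\pm(a_iu_*e^{-s})$ is taken on the branch for which $Y_i(0)=J_i^*$. Each $Y_i$ is analytic near $0$, with $Y_i'(0)=J_i^*/(J_i^*-1)$.

\begin{Lem}
There is $c>0$ such that $|F(\J)|\geq c|\J-\J^*|^\mu$ near $\J^*$. Every trajectory that converges to $\J^*$ does so exponentially fast if $\mu=1$, and at rate $O(t^{-1/(\mu-1)})$ if $\mu\geq2$.
\label{RATE}
\end{Lem}
\begin{proof}
If $\ell=0$, then \eqref{CONSTRAINT} and \eqref{LOCAL} give $H(\tau)=O(|F|)$ and $\J-\J^*=O(|\tau|+|F|)$. The inequality follows. If $\ell=1$, it holds because $L$ is invertible.

Let $\ell\geq2$ and $\eta=\max_{i\in I}|\eta_i|$. By \eqref{LOCAL}, we have $\tau=\eta^2/2+O(|F|)$ and $\J-\J^*=O(\eta+|F|)$. It suffices to prove that $\eta^\mu=O(|F|)$, and we may assume $\eta>0$. For $i\in I$,
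\[
0\leq\eta-|\eta_i|\leq\frac{\eta^2-\eta_i^2}{\eta}=O(|F|/\eta).
\]
Hence $\eta_i=\sigma_i\eta+O(|F|/\eta)$ for some signs $\sigma_i=\pm1$, and \eqref{CONSTRAINT} becomes
\[
\frac1{a_N}\sum_{i\in I}\chi(\sigma_i\eta)+\sum_{i\notin I}\frac{Y_i(\eta^2/2)}{a_i}-1=O(|F|/\eta).
\]
If $\sum_i\sigma_i\neq0$, the left-hand side is equivalent to a non-zero multiple of $\eta$, so $\eta^2=O(|F|)$. If $\sum_i\sigma_i=0$, then $\ell$ is even and the left-hand side equals $H(\eta^2/2)$, so $\eta^{2n+1}=O(|F|)$. There are finitely many choices of signs, and the inequality is proved.

The rate now follows from the classical argument of \cite{Lo84}. Let $E=V-V(\J^*)$. The Bochnak-\L ojasiewicz inequality \cite{BL71} states that a real analytic function $E$ vanishing at $\J^*$ satisfies $|E|\leq C|\J-\J^*||\nabla E|$ near $\J^*$. Therefore $|F|\geq c_1|E|^{\mu/(\mu+1)}$ near $\J^*$, for some $c_1>0$. Along a non-constant trajectory converging to $\J^*$, we have $E>0$ and $\dot E=-|F|^2$. For large $t$ we get
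\[
\dot E\leq-c_1^2E^{\frac{2\mu}{\mu+1}}\qquad\text{and}\qquad-\frac{d}{dt}E^{\frac1{\mu+1}}\geq\frac{c_1}{\mu+1}|\dot\J|.
\]
By the first inequality, $E$ decays exponentially if $\mu=1$, and $E=O(t^{-(\mu+1)/(\mu-1)})$ otherwise. Integrating the second one over $[t,+\infty)$ gives $|\J(t)-\J^*|=O(E^{1/(\mu+1)})$.
\end{proof}

Since $\mu-1\leq D_N$, Lemmas \ref{COUNT} and \ref{RATE} prove statement {\em (i)} of Theorem \ref{MAIN}.

\subsection{Proof of statement {\em (ii)} of Theorem \ref{MAIN}}
We first identify and count the points without positive eigenvalue. We then discard some of them, whose basins have measure zero, and bound the order of the others.

Write $h_k=h_{\{k\}}$. We say that $\J^*$ has {\em type $0$} if $J_i^*\leq1$ for all $i$. We say that it has {\em type $k\in[N]$} if $J_k^*>1$, $J_i^*<1$ for all $i\neq k$, and $h_k'(u_*)\leq0$.

\begin{Claim}
The matrix $L$ has no positive eigenvalue if and only if $\J^*$ has one of the types $0,1,\dots,N$.
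\label{TYPES}
\end{Claim}
\begin{proof}
By \eqref{JAC}, we have $\langle L\mathbf v,\mathbf v\rangle=\sum_i(J_i^*-1)v_i^2/a_i-\langle\J^*,\mathbf v\rangle^2$. This form is non-positive for type $0$. Suppose now that $J_k^*>1$. If $J_j^*\geq1$ for some $j\neq k$, the form is positive on a non-zero vector supported in $\{j,k\}$ and orthogonal to $\J^*$. Otherwise it is negative definite on $\{v_k=0\}$, so $L$ has at least $N-1$ negative eigenvalues. By Claim \ref{KERNEL}, the last eigenvalue has the sign of $h_k'(u_*)$.
\end{proof}

\begin{Lem}
(i) If $a_k\leq a_j$ for some $j\neq k$, then $h_k''(u)\geq a_kS''(a_ku)>0$ on $(0,\bar u)$.

\noindent
(ii) If $a_{N-1}<a_N$, then $h_N''$ has a unique zero $\hat u$ in $(0,\bar u)$. It is positive before $\hat u$ and negative after. Moreover, $h_N'''(\hat u)<0$ and $h_N'(\hat u)>N-1-e^2$.
\label{CONVEX}
\end{Lem}
\begin{proof}
We have $h_k''(u)=a_kX_+''(a_ku)+\sum_{i\neq k}a_iX_-''(a_iu)$. By (W3), $X_-''$ is positive and increasing on $(0,1/e)$. Statement {\em (i)} then follows from Lemma \ref{SUM}.

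For {\em (ii)}, let $X$ be either branch and let $r=1/(1-X)$. Differentiating $X'=e^Xr$, and using $ze^X=X=(r-1)/r$, we find
\[
X''=e^{2X}r^2(r+1),\qquad X'''=e^{3X}r^3(3r^2+4r+2),\qquad\frac{zX'''}{X''}=g(r):=3r^2-2r-\frac2{r+1}.
\]
The function $g$ is increasing on $[1,+\infty)$. Let $\rho=1/(1-X_-(z))>1$ and $R=1/(X_+(z)-1)>0$. Then $X_+''(z)<0$ if and only if $R>1$, that is, if and only if $z>2e^{-2}$. We show that
\begin{equation}
g(\rho)<g(-R)\qquad\text{whenever }R>1.
\label{GINEQ}
\end{equation}
The quantity $X-1-\log X$ is the same on the two branches. This can be written
\[
\int_\rho^{+\infty}\frac{dr}{r^2(r-1)}=\int_R^{+\infty}\frac{dr}{r^2(r+1)}.
\]
Let $\Phi(r)=r+\frac23+\frac1{3r^2}$. For $r\geq1$ we have $0<\Phi'<1$ and
\[
\Phi^2(\Phi-1)\geq\left(r+\tfrac23\right)^2\left(r-\tfrac13\right)+\tfrac13=r^2(r+1)+\tfrac5{27}.
\]
A change of variable by $\Phi$ shows that $\int_{\Phi(R)}^{+\infty}\frac{dr}{r^2(r-1)}$ is smaller than the two equal integrals above. Hence $\rho<\Phi(R)$, and for $R>1$,
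\[
g(\rho)<\Phi(R)(3\Phi(R)-2)=3R^2+2R+\frac2R+\frac2{3R^2}+\frac1{3R^4}<3R^2+2R+\frac2{R-1}=g(-R).
\]
This proves \eqref{GINEQ}.

Let $u_0=2e^{-2}/a_N$. On $(0,u_0]$ we have $h_N''>0$. On $(u_0,\bar u)$, write
\[
\frac{h_N''(u)}{|X_+''(a_Nu)|}=-a_N+\sum_{i<N}a_i\frac{X_-''(a_iu)}{|X_+''(a_Nu)|}.
\]
The logarithmic derivative of the $i$-th quotient is $\big(g(\rho(a_iu))-g(-R(a_Nu))\big)/u$. It is negative by \eqref{GINEQ}, since $\rho(a_iu)\leq\rho(a_Nu)$. Each quotient tends to $0$ at $\bar u$, since $a_i<a_N$. The right-hand side thus decreases from $+\infty$ to $-a_N$ with negative derivative. This proves the assertions on $h_N''$ and $h_N'''$. Finally, $h_N'(\hat u)\geq h_N'(u_0)>N-1-e^2$, because $X_+'(2e^{-2})=-e^2$ and $X_-'>1$.
\end{proof}

\begin{Claim}
At most $N+1$ stationary points have a Jacobian matrix without positive eigenvalue.
\end{Claim}
\begin{proof}
There is at most one point of type $0$, because $h_\emptyset$ is increasing. In case {\em (i)} of Lemma \ref{CONVEX}, the set $\{h_k'\leq0\}$ is an interval on which $h_k$ strictly decreases, so there is at most one point of type $k$. The only remaining case is $k=N$ with $a_{N-1}<a_N$. Then $\{h_N'\leq0\}$ has at most two components, and there are at most two points of type $N$. If there are two, the second component extends to $\bar u$. Hence $h_\emptyset(\bar u)=h_N(\bar u)<1$, and no point has type $0$.
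\end{proof}

When $\ker L\neq\{0\}$, we use a local centre manifold \cite{Va89}. This is a $C^2$ graph $\mathcal M=\{\J^*+\mathbf v+\psi(\mathbf v)\}$ over a neighbourhood of $0$ in $\ker L$, to which $F$ is tangent, with $\psi(\mathbf v)\perp\ker L$ and $\psi(\mathbf v)=O(|\mathbf v|^2)$. Near $\J^*$ we write
\[
\J=\J^*+\mathbf v+\psi(\mathbf v)+\mathbf y,\qquad\mathbf v\in\ker L,\quad\mathbf y\perp\ker L.
\]
Let $\dot{\mathbf v}=f(\mathbf v)$ be the equation on $\mathcal M$. Since $\dot{\mathbf y}$ vanishes on $\mathcal M$, we have $\dot{\mathbf y}=L\mathbf y+o(|\mathbf y|)$ as $\J\to\J^*$. If $L$ has no positive eigenvalue, there is therefore $\lambda>0$ such that, near $\J^*$,
\begin{equation}
\dot{\mathbf v}=f(\mathbf v)+O(|\mathbf y|)\qquad\text{and}\qquad\frac d{dt}|\mathbf y|^2\leq-2\lambda|\mathbf y|^2.
\label{TRANSV}
\end{equation}
The kernel is one-dimensional in two cases. If $\ell=0$ and $n\geq2$, it is spanned by the vector $\mathbf w$ of Claim \ref{KERNEL}. If $\ell=2$, it is spanned by $\mathbf w=(0,\dots,0,-1,1)$. In both cases we write $\mathbf v=\xi\mathbf w$.

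\begin{Lem}
Assume that $\ker L$ is one-dimensional.

\noindent
(i) There is $c>0$ such that $\dot\xi=-c\kappa\xi^\mu(1+o(1))$ on $\mathcal M$ as $\xi\to0$.

\noindent
(ii) If $\kappa>0$ or $\mu$ is even, some trajectory satisfies $|\J(t)-\J^*|\sim Ct^{-1/(\mu-1)}$ with $C>0$. If in addition $L$ has no positive eigenvalue, this holds for a non-empty open set of initial conditions.
\label{CENTRE}
\end{Lem}
\begin{proof}
{\em (i)} On $\mathcal M$ we have $\J-\J^*=\xi\mathbf w+O(\xi^2)$, $F=\dot\xi(\mathbf w+O(\xi))$ and $\dot\xi=O(\xi^2)$.

If $\ell=0$, then $\tau=\xi\langle\J^*,\mathbf w\rangle+O(\xi^2)=\xi+O(\xi^2)$. As $Y_i'(0)=w_i$, equations \eqref{CONSTRAINT} and \eqref{LOCAL} give $0=H(\tau)+\dot\xi(|\mathbf w|^2+O(\xi))$, which is the claim.

If $\ell=2$, write $\eta_N=\zeta+\omega$ and $\eta_{N-1}=-\zeta+\omega$. Then $\zeta=\xi+O(\xi^2)$ and $\omega=O(\xi^2)$. By \eqref{LOCAL}, we have $F_N-F_{N-1}=2\zeta\omega$, so that $\dot\xi=\xi\omega(1+O(\xi))$. It follows that $F=O(|\xi\omega|)$, and that $\tau+F_i=\zeta^2/2+O(|\xi\omega|)$ for every $i$. Equation \eqref{CONSTRAINT} now reads
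\[
0=H(\zeta^2/2)+\frac{2\omega}{a_N}(1+O(\xi)).
\]
Therefore $\dot\xi=-2^{-n-1}a_N\kappa\,\xi^{2n+1}(1+o(1))$.

{\em (ii)} By assumption, $\kappa\xi^{\mu-1}>0$ on at least one side of $0$. On that side of $\mathcal M$, small solutions tend to $0$, and $\frac d{dt}|\xi|^{1-\mu}\to(\mu-1)c|\kappa|$. This gives the equivalent. If $L$ has no positive eigenvalue, consider for small $\epsilon$ the open set
\[
\left\{|\xi|<\epsilon,\quad\kappa\xi^{\mu-1}>0,\quad|\mathbf y|<|\xi|^{\mu+1}\right\}.
\]
By \eqref{TRANSV}, the estimate in {\em (i)} remains valid in this set. Thus $\dot\xi/\xi$ is negative and small, and $|\mathbf y|/|\xi|^{\mu+1}$ does not increase. The set is forward invariant, and the same computation applies to all its trajectories.
\end{proof}

\begin{Claim}
If the basin of $\J^*$ has positive Lebesgue measure, then $\J^*$ has one of the types $0,\dots,N$, and $\ell\leq2$. If moreover $\ell=2$, then $\kappa>0$.
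\label{BASIN}
\end{Claim}
\begin{proof}
Suppose that $L$ has a positive eigenvalue. By the centre-stable manifold theorem \cite[Theorem III.7]{S87}, the trajectories that remain close to $\J^*$ lie in a $C^1$ submanifold of positive codimension. The basin is contained in the union of the preimages of this submanifold at integer times, and so has measure zero. With Claim \ref{TYPES}, this proves the first assertion.

Now let $\J^*$ have type $0$ with $\ell\geq2$. A basin of positive measure contains a point whose coordinates with indices in $I$ are pairwise distinct. Consider its trajectory. For $i\neq j$ in $I$, the hyperplane $J_i=J_j$ is invariant, so these coordinates keep their order. They satisfy
\begin{equation}
\frac d{dt}\log|J_i-J_j|=-1+e^{-1-\tau}\,\frac{e^{J_i}-e^{J_j}}{J_i-J_j}.
\label{GAP}
\end{equation}
The right-hand side tends to $0$, so $|\J(t)-\J^*|\geq e^{-o(t)}$. On the other hand, $\mathbf y$ decays exponentially by \eqref{TRANSV}. Hence, for large $t$, we have $\mathbf v\neq0$ and $\mathbf y=O(|\mathbf v|^k)$ for every $k$.

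If $\ell=2$, it follows from \eqref{TRANSV} and Lemma \ref{CENTRE} that $\dot\xi\sim-c\kappa\xi^{2n+1}$ along the trajectory. Since $\xi\to0$, we must have $\kappa>0$.

Suppose that $\ell\geq3$. We have $\J=\J^*+\mathbf v+O(|\mathbf v|^2)$, and $\tau=O(|\mathbf v|^2)$ because $\langle\J^*,\mathbf v\rangle=0$. For $k\in I$, $v_k$ is the difference between $J_k$ and the mean of the coordinates in $I$. Let $J_i>J_j$ be the two largest of these coordinates. From $\sum_{k\in I}v_k=0$ we get $v_i+(\ell-1)v_j\geq0$, so that
\[
v_i+v_j\geq\frac{\ell-2}{\ell-1}v_i\geq c'|\mathbf v|
\]
for some $c'>0$. By convexity of the exponential, the right-hand side of \eqref{GAP} is at least
\[
-1+\exp\left(\frac{J_i+J_j}2-1-\tau\right)=-1+\exp\left(\frac{v_i+v_j}2+O(|\mathbf v|^2)\right),
\]
which is positive for large $t$. This contradicts $J_i-J_j\to0$.
\end{proof}

We can now conclude. There are finitely many stationary points, so almost every trajectory converges to a point whose basin has positive measure. By Claim \ref{BASIN}, such a point falls into one of three cases.
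\begin{itemize}
\item It has type $0$ and $\ell\leq1$. Then $\mu=1$.
\item It has type $k\in[N]$. By Lemma \ref{CONVEX}, $\mu=n\leq3$. Equality requires $u_*=\hat u$ and $h_N'(\hat u)=0$. Then $N<1+e^2$, that is, $N\leq8$.
\item It has type $0$, with $\ell=2$ and $\kappa>0$. Here $h=h_N$. Letting $u\uparrow\bar u$ in Lemma \ref{CONVEX} {\em (i)} gives $h''(u_*)>0$, so $n\leq2$ and $\mu\leq5$. Since $\kappa>0$,
\[
0\geq h'(u_*)=-\frac{4e}3+\sum_{i\leq N-2}X_-'(a_iu_*)\geq N-2-\frac{4e}3.
\]
As $4e/3<4$, this forces $N\leq5$. For $N=2$ we have $h'(u_*)\neq0$, so $\mu=3$.
\end{itemize}
In all cases $\mu-1\leq d_N$. Lemma \ref{RATE} completes the proof of Theorem \ref{MAIN}.

\subsection{Proof of Proposition \ref{GENERIC}}\label{S-GENERIC}
Replacing $\mathbf a$ by $\mathbf a/\gamma$ replaces $h_U(u)$ by $\gamma h_U(u/\gamma)$. For fixed $\mathbf a$ and arbitrary $\gamma$, the stationary points are thus given by \eqref{STAT}, with the equation $h_U(u)=1/\gamma$ in place of $h_U(u)=1$. By Claim \ref{KERNEL}, such a point is hyperbolic unless $u=\bar u$ or $h_U'(u)=0$.

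The function $h_U'$ is analytic on $(0,\bar u)$. At $0$ it tends to $N$ if $U=\emptyset$, and to $-\infty$ otherwise. Near $\bar u$ it is a meromorphic function of $\sqrt{\log(\bar u/u)}$, by (W3). It therefore has finitely many zeros. Each of these zeros, and the point $\bar u$, excludes one value of $\gamma$ for each $U$. For all other values, every stationary point is hyperbolic and has order $1$, and Lemma \ref{RATE} applies.

\section{Analysis of the extremal stationary points}\label{S-EXAMPLES}
This section proves Theorem \ref{SHARP}. To obtain degenerate points, we choose the point first and the market afterwards. Take $U\subset[N]$, $z_*\in(0,1/e]$, and ratios $c_i\in(0,1]$ with $\max_ic_i=1$. Set
\begin{equation}
J_i^*=X_\pm(c_iz_*)\qquad\text{and}\qquad a_i=c_iz_*Z(\J^*),
\label{DESIGN}
\end{equation}
with the sign $+$ exactly when $i\in U$, and relabel the sellers in increasing order of attractiveness. Then $\J^*$ is stationary and $a_Nu_*=z_*$. In the variable $z=a_Nu$, we have $h_U'(u)=\sum_iX_\pm'(c_iz)$.

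\paragraph{Markets composed of almost identical pairs of sellers.}
For $N=2$, take $\mathbf a=(2,2)$ and $\J^*=(1,1)$. This point has type $0$, with $\ell=2$ and $h'(u_*)=-4e/3$. Hence $\kappa>0$ and $\mu=3$, and Lemma \ref{CENTRE} gives statements {\em (i)} and {\em (ii)} of Theorem \ref{SHARP}. In larger markets, each additional pair of sellers allows us to cancel one more derivative of $h$.

\begin{Pro}
Let $N=2m+2+\nu$ with $m\geq0$ and $\nu\in\{1,2,3\}$. For some $\mathbf a$, there is a stationary point with $\ell=2$ and $h^{(k)}(u_*)=0$ for all $k\in[m+1]$. If $m=0$, this point has type $0$.
\label{PAIRS}
\end{Pro}
\begin{proof}
We use \eqref{DESIGN} with $z_*=1/e$. Given $b>0$, $\theta\in\R^m$ and a small $\delta>0$, the market consists of
\begin{itemize}
\item two sellers with ratio $1$, exactly one of which is in $U$;
\item $\nu$ sellers outside $U$, with ratio $e^{-b}$;
\item for each $j\in[m]$, a seller in $U$ with ratio $e^{-j\delta}$, and a seller outside $U$ with ratio $e^{-j\delta-\delta^{5/2}\theta_j}$.
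\end{itemize}
The resulting point has $\ell=2$, and it has type $0$ if $m=0$. Let $A(s)=S'(e^{-1-s})$ for $s\in\R$, and $B(s)=X_-'(e^{-1-s})$ for $s>0$. The function $\varphi(s)=h'(u_*e^{-s})$ is given by
\[
\varphi(s)=A(s)+\nu B(s+b)+\sum_{j=1}^m\Big(A(s+j\delta)+B(s+j\delta+\delta^{5/2}\theta_j)-B(s+j\delta)\Big).
\]
We must find a zero of the map $\Psi_\delta(b,\theta)\in\R^{m+1}$ whose components are $\varphi(0)$ and $\delta^{k-1}\varphi^{(k)}(0)$ for $k\in[m]$.

The function $A$ is analytic, with $A(0)=-4e/3$. The function $B$ decreases from $+\infty$ to $1$, with $B'<0$. By (W3), $\sqrt s\,B(s)$ is an analytic function of $\sqrt s$ that does not vanish at $0$. Hence $B^{(k)}(s)\sim\beta_ks^{-k-1/2}$ as $s\downarrow0$, with $\beta_k\neq0$ for all $k\geq0$. By the mean value theorem, as $\delta\to0$,
\[
B^{(k)}(j\delta+\delta^{5/2}\theta_j)-B^{(k)}(j\delta)=\delta^{1-k}\left(\beta_{k+1}j^{-k-3/2}\theta_j+o(1)\right),
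\]
uniformly for bounded $\theta$. It follows that $\Psi_\delta$ converges locally uniformly to the map $\Psi_0$ with components
\[
(m+1)A(0)+\nu B(b)\qquad\text{and}\qquad\beta_{k+1}\sum_{j=1}^mj^{-k-3/2}\theta_j+\mathbf 1_{k=1}\big((m+1)A'(0)+\nu B'(b)\big),\quad k\in[m].
\]
The first component has a unique zero $b>0$, which is simple, because $\nu\leq3<4e/3$. The other components are affine in $\theta$. Their matrix is a Vandermonde matrix with rescaled rows and columns, so it is invertible. Thus $\Psi_0$ has a non-degenerate zero, and its Brouwer degree on a small ball around that zero is $\pm1$. For small $\delta$, the map $\Psi_\delta$ has the same degree, and therefore vanishes in the ball.
\end{proof}

For $N\geq3$, apply the Proposition with $\nu\in\{1,2\}$. Lemma \ref{DESCARTES} then holds with $M=m+1$. Since the first $m+1$ derivatives of $h$ vanish, it gives $(-1)^{m+2}h^{(m+2)}(u_*)>0$. Hence $n=m+2=\lceil N/2\rceil$ and $\kappa>0$, so that $\mu-1=D_N$. Lemma \ref{CENTRE} proves statement {\em (i)} of Theorem \ref{SHARP}.

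For $N\in\{3,4,5\}$, apply it with $m=0$ and $\nu=N-2$. The point has type $0$, with $h'(u_*)=0$, and $h''(u_*)>0$ by Lemma \ref{CONVEX}. So $n=2$, $\kappa>0$ and $\mu=5$. Lemma \ref{CENTRE} proves statement {\em (ii)} for these values of $N$.

\paragraph{Markets with one leading seller.}
Let $N\geq6$. In \eqref{DESIGN}, take $U=\{N\}$, $c_N=1$, $c_1=\dots=c_{N-1}=c$ and $z_*<1/e$. Then $\ell=0$, and
\[
h'(u)=\phi_c(z):=X_+'(z)+(N-1)X_-'(cz).
\]
Every zero $z_*$ of $\phi_c$ gives a point of type $N$ with a one-dimensional kernel.

The function $\phi_1=S'+(N-2)X_-'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1/e$, so it has a zero. The corresponding point has $\mu=n=2$ by Lemma \ref{CONVEX} {\em (i)}. Lemma \ref{CENTRE} gives the rate $1/t$ on an open set, which settles the case $N\geq9$.

Let $N\in\{6,7,8\}$. For $c\in[0,1)$, the function $\phi_c$ tends to $-\infty$ at both ends of $(0,1/e)$, locally uniformly in $c$. Its maximum is therefore attained and depends continuously on $c$. This maximum equals $N-1-e^2<0$ for $c=0$. It is positive for $c$ close to $1$, because $\phi_1$ takes positive values. Choose $c\in(0,1)$ for which it vanishes, and let $z_*$ be the maximiser. Then $h'(u_*)=h''(u_*)=0$, and $h'''(u_*)<0$ by Lemma \ref{CONVEX} {\em (ii)}. Thus $\mu=3$ and $\kappa>0$, and Lemma \ref{CENTRE} gives the rate $t^{-1/2}$ on an open set. Statement {\em (ii)} is proved.

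\paragraph{Markets with the largest number of stationary points.}
Fix $\mathbf a$, and let $\gamma$ be so small that $h_U(\bar u)<1/\gamma$ for every $U$. If $U\neq\emptyset$, then $h_U$ tends to $+\infty$ at $0$, so the equation $h_U(u)=1/\gamma$ has a root in $(0,\bar u)$. As explained in Section \ref{S-GENERIC}, this root gives a stationary point, for which $\{i:J_i^*>1\}=U$. We obtain $2^N-1$ distinct points, and there are no others by Lemma \ref{COUNT}.

Finally, we recover the known example with $N+1$ stable points \cite{EFR13,L21}. Let $N\geq3$, $\gamma=1$ and $a_i=a$ for all $i$. By (W3), the quantity
\[
a\,h_k(\bar ue^{-s})=N-(N-2)\sqrt{2s}+O(s)
\]
takes values below $N$, and it does not depend on $a$. For $a$ slightly smaller than $N$, each $h_k$ therefore takes values below $1$. Since $h_k$ is strictly convex and tends to $+\infty$ at $0$, it crosses the level $1$ with negative slope. In addition, $h_\emptyset(\bar u)=N/a>1$, so there is a point of type $0$ with $\ell=0$. By Claims \ref{KERNEL} and \ref{TYPES}, these $N+1$ points are linearly stable. This completes the proof of Theorem \ref{SHARP}.

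In this last example $\gamma>a/N$. The uniqueness asserted for $\gamma\geq a/N$ in Theorem 4.1 {\em (i)} of the December 2025 version of \cite{EF25} therefore fails for $N\geq3$. The main theorem of that paper is not affected.

\section{Conclusion}\label{S-CONC}
For homogeneous buyers, we have found the exact worst-case exponent of convergence in the Weisbuch-Kirman-Herreiner model, both for all trajectories and for almost all of them, together with the maximal number of limits. The slowest trajectories that we construct occur when the two most attractive sellers are tied. Such a tie produces a $t^{-1/4}$ law on an open set of initial conditions only in markets with three, four or five sellers.

Our constants depend on the trajectory, and this cannot be avoided, since a trajectory may spend an arbitrarily long time near a saddle. It would be useful to estimate the time needed by most initial conditions, and to bound the number of exceptional frictions in Proposition \ref{GENERIC} in terms of $N$. Another open direction concerns several interacting populations of buyers. There the stationary points involve one normalising constant per population, so the reduction to a single scalar variable is no longer available.

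\end{document}
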